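\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\F}{\mathcal{F}}

\title{A Simple Approximation Scheme for Budget Constrained Upgradeable Spanning Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the \emph{improvable maximum spanning tree} problem. Each edge of a graph with $n$ vertices and $m$ edges can be lengthened at a price, and we want the longest spanning tree that a budget $B$ can buy. Saharoy and Sen stated a randomized $(1-\epsilon)$-approximation that respects the budget. We obtain this guarantee deterministically, in two independent ways.
\begin{enumerate}
\item \emph{Fixed $\epsilon$.} A greedy edge exchange rule gives a strongly polynomial algorithm for every fixed $\epsilon>0$. The analysis rests only on the fact that a spanning tree which no single exchange improves is optimal. It also covers minimization and multistage upgrades.
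\item \emph{Variable $\epsilon$.} A determinant computation needs a number of arithmetic operations polynomial in $n$, $m$ and $1/\epsilon$. The operands can be long: the bit complexity is polynomial in the input length, $1/\epsilon$ and the value of $B$.
\end{enumerate}
We do not obtain a bit complexity polynomial in both $1/\epsilon$ and $\log B$.
\end{abstract}

\section{Introduction}
In a network upgrading problem, each link has a basic version that is free and a better version that must be paid for out of a common budget. When the goal is a spanning tree of the largest total length, the problem is called \emph{IMST} (Improvable Maximum Spanning Tree). It contains Knapsack, as the case in which the graph is a path.

The main theorem of Saharoy and Sen \cite[Theorem 4]{SS} says that a tree of cost at most $B$ and length at least $(1-\epsilon)\OPT$ can be found with probability $1-\delta$ in polynomial time. Their algorithm takes a slightly over-budget tree from the scheme of Ravi and Goemans \cite{RG} and cancels upgrades at random. Here we give a direct argument. After guessing a few edges, start from a longest tree. As long as the tree is too expensive, make the exchange that loses the least length per unit of cost saved.

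{\bf Remark} The running time is stated in two ways in \cite{SS}. The abstract and introduction claim polynomial time for fixed $\epsilon$, while Theorem 4 claims time polynomial in $n$, $m$, $1/\epsilon$ and $\log(1/\delta)$. The proof takes its time bound from \cite{RG}, where $1/\epsilon$ is in the exponent, so it addresses only the first form. We prove the first form in full. We prove the second when arithmetic operations have unit cost, and in the bit model when $B$ is polynomially bounded. In the bit model with arbitrary $B$, the second form is proved neither in \cite{SS} nor here. Section \ref{sec:end} explains what it would imply.

\subsection{Other Related Work}
The closest earlier argument is that of Ravi and Goemans \cite{RG}. They move the budget into the objective with a Lagrange multiplier, find the optimal multiplier by parametric search, and then walk through adjacent trees that are optimal for it.

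IMST is also a case of the budgeted matroid independent set problem, since free edges extend any forest to a spanning tree. The result for fixed $\epsilon$ therefore already follows from Berger et al.\ \cite{BBGS}, who patch two Lagrangian optima. It also follows from Grandoni and Zenklusen \cite{GZ}, who solve a linear program over the matroid polytope and bound the fractional part of a vertex by uncrossing. Longer arguments give time $f(1/\epsilon)$ times a fixed polynomial, with $f$ at least exponential \cite{HL,DKS1,DSS}. For small fixed $\epsilon$ these schemes are asymptotically faster than our exchange algorithm.

\subsection{Our Contributions}
Our contribution is the short, self-contained proof in Section \ref{sec:imst}. Compared with \cite{SS}, it needs no bicriteria subroutine, sampling, tail bounds, rescaling or repetition. Compared with \cite{RG,BBGS,GZ}, it solves no relaxation, so it needs no search for a multiplier, no facts about polytopes and no rounding or patching stage. There is one loop with one invariant, and ties may be broken arbitrarily.

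The ingredients are not new. The weights $l-\lambda c$ and the idea of crossing the budget in a single exchange come from \cite{RG}. Guessing the largest items goes back to Sahni \cite{Sahni}. The exchange rule is the pivot rule of the parametric simplex method, and related walks are used in biobjective matroid optimization \cite{GT,BFR}. Section \ref{sec:det} combines the matrix-tree method of \cite{BP,HCP} with Knapsack scaling \cite{IK}.

\subsection{Organization of the paper}
Section \ref{sec:imst} presents the exchange procedure and applies it to uniform costs, arbitrary costs and two variants. Section \ref{sec:det} treats the dependence on $1/\epsilon$, and Section \ref{sec:end} describes the case that remains.

\section{Deterministic $(1-\epsilon)$-approximation for IMST}
\label{sec:imst}
The input is a connected loopless graph $G$ with $n\ge2$ vertices and $m$ edges, and a budget $B$. Edge $e$ has length $l_e$, which becomes $h_e$ on payment of $c_e$. All these numbers are nonnegative integers.

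As in \cite{SS}, form a multigraph $H$ with two parallel copies of each edge, whose (length, cost) pairs are $(l_e,0)$ and $(h_e,c_e)$. Write $l(\cdot)$ and $c(\cdot)$ for length and cost in $H$. From now on, a \emph{tree} is a spanning tree of $H$, and it is \emph{feasible} if its cost is at most $B$. A tree uses at most one copy of each edge, so the feasible trees are exactly the solutions of IMST. Let $T^*$ be a longest one, and let $\OPT=l(T^*)$.

\subsection{Exchanging edges}
Given edge sets $S\subseteq A$, let $\F$ be the family of trees $T$ with $S\subseteq T\subseteq A$, and suppose that it is nonempty. A \emph{swap} replaces $T\in\F$ by another tree $U=T-e+f\in\F$. Its \emph{loss} is $a=l(T)-l(U)$ and its \emph{saving} is $b=c(T)-c(U)$. Either may be negative.

\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}
{\bf Algorithm} {\tt Exchange}$(S,A)$
\begin{enumerate}
\item Let $T$ be a longest tree in $\F$ (run Kruskal's algorithm from $S$).
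\item While $c(T)>B$ and some swap has $b>0$, perform a swap that minimizes $a/b$ among those with $b>0$.
\item Return $T$.
\end{enumerate}
\end{minipage}}
\end{center}

Number the $2m$ edges in order of cost. Each swap performed replaces an edge by a strictly cheaper one, so the sum of the numbers on $T$ drops. Hence there are at most $2mn$ swaps. Each is found in $O(mn)$ operations by scanning the cycle that each non-tree edge closes.

For correctness we need the following textbook fact.

\begin{lemma}\label{lem:local}
Let $w$ be any real edge weights. If no swap increases the weight of $T\in\F$, then $T$ has maximum weight in $\F$.
\end{lemma}
\begin{proof}
Among the maximum weight trees in $\F$, let $U$ share the most edges with $T$. Suppose that there is an edge $e\in T\setminus U$. The path in $U$ between the ends of $e$ has an edge $f$ joining the two components of $T-e$, and $f\notin T$. Both $T-e+f$ and $U-f+e$ belong to $\F$. The first gives $w(f)\le w(e)$. So the second has maximum weight and shares more edges with $T$, a contradiction.
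\end{proof}

\begin{lemma}\label{lem:walk}
If $T^*\in\F$, then {\tt Exchange} returns a feasible tree, and every tree $T$ that it visits with $c(T)\ge B$ has $l(T)\ge\OPT$.
\end{lemma}
\begin{proof}
If no swap has positive saving, then Lemma \ref{lem:local} with $w=-c$ gives $c(T)\le c(T^*)\le B$. So the output is feasible.

We claim that each visited tree maximizes $l-\lambda c$ over $\F$ for some $\lambda\ge0$. For the first tree, take $\lambda=0$. Suppose that the claim holds for $T$, so that every swap from $T$ has $a\ge\lambda b$. The swap chosen then has ratio $\mu\ge\lambda$. Every swap from $T$ satisfies
\[
a\ge\mu b.
\]
For $b>0$ this is the choice of $\mu$, and for $b\le0$ we have $a\ge\lambda b\ge\mu b$. By Lemma \ref{lem:local}, $T$ maximizes $l-\mu c$. The chosen swap has $a=\mu b$, so the next tree maximizes $l-\mu c$ too. This proves the claim.

If $c(T)\ge B$, the claim gives $l(T)\ge l(T^*)+\lambda\,(c(T)-c(T^*))\ge\OPT$.
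\end{proof}

\subsection{Uniform improvement}
As a first illustration, let every $c_e$ be $1$ and let $\F$ consist of all trees. If no swap is made, the output is a longest tree. Otherwise each swap saves exactly $1$, so the output costs exactly $B$. In both cases it is optimal, by Lemma \ref{lem:walk}. A polynomial algorithm for this case is asked for in \cite{SS}; its existence also follows from \cite{GT}, and see \cite{Ma}.

\subsection{Arbitrary improvement}
With arbitrary costs the last swap may take the length below $\OPT$, so we arrange that swaps involve only short edges. Let $k=\lceil1/\epsilon\rceil$. For each nonempty forest $S$ of $H$ with at most $k$ edges, put
\[
\Delta=\min_{e\in S}l(e),\qquad A=S\cup\{e: l(e)\le\Delta\},
\]
and run {\tt Exchange}$(S,A)$ if $A$ connects all the vertices. Output the longest feasible tree returned.

\begin{theorem}\label{thm:main}
For every $\epsilon>0$, this deterministic algorithm finds a tree $T'$ with
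\[
c(T')\le B\qquad\text{and}\qquad l(T')\ge(1-\epsilon)\OPT
\]
in $O\big((2m)^{\lceil1/\epsilon\rceil}m^2n^2\big)$ operations. It is strongly polynomial for fixed $\epsilon$.
\end{theorem}
\begin{proof}
Consider the run in which $S$ consists of the $k$ longest edges of $T^*$, or of all its edges if it has fewer. Then $T^*\in\F$, so the run returns a feasible tree $U$. If no swap was made, $U$ is longest in $\F$ and $l(U)\ge\OPT$. Otherwise $S\ne T^*$, so $|S|=k$ and $\Delta\le\OPT/k$. Let the last swap be $U=T-e+f$. Since $c(T)>B$ and $e\in A\setminus S$, Lemma \ref{lem:walk} gives
\[
l(U)\ \ge\ l(T)-l(e)\ \ge\ \OPT-\Delta\ \ge\ (1-\epsilon)\OPT .
\]
There are at most $(2m)^k$ runs, each of $O(m^2n^2)$ operations. Ratios are compared by cross-multiplication, so all numbers have length linear in that of the input.
\end{proof}

This proves the theorem of \cite{SS} for fixed $\epsilon$, with failure probability zero.

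{\bf Remark} Cancelling upgrades in an arbitrary bicriteria solution, as in \cite{SS}, is not enough. Take a path of three edges with all $l_e=0$, upgraded lengths $3,2,2$, costs $2t,t+1,t+1$ and $B=2t$, where $t$ is large. Then $\OPT=3$. Upgrading the last two edges gives length $4$ at cost $(1+1/t)B$, but no affordable subset of these two upgrades gives length more than $2$.

\subsection{Further extensions}
If an edge has several stages of improvement, give it one parallel copy in $H$ per stage. The proof is unchanged, with $2m$ replaced by the number of copies.

For the minimization version, use the same sets $S$ and $A$, run {\tt Exchange} with $-l$ in place of $l$, and keep the shortest feasible tree. Lemma \ref{lem:walk} does not use the signs of the lengths, so the tree before the last swap has $l(T)\le\OPT$. The entering edge $f$ lies in $A\setminus S$, and hence $l(U)\le\OPT+\Delta\le(1+\epsilon)\OPT$.

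\section{An algebraic algorithm for variable $\epsilon$}
\label{sec:det}
We return to the maximization problem on $H$, again with $k=\lceil1/\epsilon\rceil$. We use the matrix-tree theorem: for edge weights $y_e$, the weighted Laplacian with its last row and column removed has determinant $\sum_T\prod_{e\in T}y_e$, where $T$ ranges over all spanning trees.

\subsection{The Algorithm}
Discard the edges that cost more than $B$. Let $K=2^{2m}$, which exceeds the number of trees. For each positive edge length $\Lambda$, do the following on a fresh copy of the graph.
\begin{enumerate}
\item Delete the edges longer than $\Lambda$, and set $p(e)=\lfloor kn\,l(e)/\Lambda\rfloor$ on the others.
\item Compute the coefficients $z_j$ of
\[
Z(x)=\sum_T K^{-c(T)}x^{p(T)}=\sum_j z_jx^j .
\]
Fix the largest $j$ with $z_j\ge K^{-B}$. If there is none, skip this $\Lambda$.
\item Examine the edges in turn, deleting an edge whenever $z_j\ge K^{-B}$ still holds without it. Record the remaining edges as a candidate.
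\end{enumerate}
Add a tree of cost zero to the candidates, and output the longest candidate.

\subsection{Correctness and Running Time}
\begin{theorem}\label{thm:det}
A tree $T'$ with $c(T')\le B$ and $l(T')\ge(1-\epsilon)\OPT$ can be found deterministically with a number of operations $+,-,\times,\div,<$ on rationals that is polynomial in $n$, $m$ and $1/\epsilon$. The bit complexity is polynomial in the input length, $1/\epsilon$ and the value of $B$.
\end{theorem}
\begin{proof}
A feasible tree with $p(T)=j$ contributes at least $K^{-B}$ to $z_j$. All infeasible trees together contribute less than $K\cdot K^{-B-1}$. So $z_j\ge K^{-B}$ holds exactly when some feasible tree has $p(T)=j$. One such tree survives Step 3, and every edge outside it is deleted when examined. The candidate is therefore a feasible tree that maximizes $p$.

If $\OPT=0$, any candidate will do. Otherwise let $\Lambda\le\OPT$ be the largest edge length in $T^*$. The candidate $T$ for this $\Lambda$ satisfies
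\[
l(T)\ \ge\ \frac{\Lambda}{kn}\,p(T)\ \ge\ \frac{\Lambda}{kn}\,p(T^*)\ \ge\ \OPT-\frac{\Lambda}{k}\ \ge\ (1-\epsilon)\OPT .
\]

Each $p(e)$ is at most $kn$, so it can be found by comparisons, and $Z$ has degree less than $kn^2$. Compute the powers of $K$ by repeated squaring. Evaluate $Z$ at $x=1,\dots,kn^2$ by the matrix-tree theorem with $y_e=K^{-c(e)}x^{p(e)}$, and interpolate. This is done $O(m^2)$ times, so the number of operations is polynomial in $n$, $m$, $k$ and $\log(B+2)$. The matrix entries have bit length polynomial in $n$, $m$, $k$ and $B$. The bit bound follows, because rational determinants and linear systems can be computed in polynomial time.

It remains to remove $\log(B+2)$ from the operation count. Given $v\in\mathbb{Q}^d$, the strongly polynomial algorithm of Frank and Tardos \cite{FT} finds an integer vector $\bar v$ with entries of $d^{O(1)}$ bits such that $v\cdot u$ and $\bar v\cdot u$ have the same sign for all $u\in\{-1,0,1\}^d$. Apply it at the start to $v=(c,B)$. This preserves nonnegativity, zero costs and the set of feasible trees. Then run the algorithm on whichever of the two instances has the smaller budget.
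\end{proof}

\section{Concluding Remarks}
\label{sec:end}
The numbers in Theorem \ref{thm:det} can have exponentially many bits, so it does not give a fully polynomial scheme in the bit model. Such a scheme for IMST would also give one for the constrained minimum spanning tree problem, which asks for a spanning tree minimizing $p(T)$ subject to $c(T)\le B$.

Indeed, take a feasible instance of that problem with integers $0\le p(e)\le Q$, where $Q\ge1$, and set $l_e=0$ and $h_e=nQ-p(e)$. Any $n-1$ upgraded edges are longer in total than any $n-2$, so an optimal IMST solution is a fully upgraded feasible tree minimizing $p$. Its length is an integer below $n^2Q$, so $\epsilon=1/(n^2Q)$ finds it exactly. Scaling as in Section \ref{sec:det} then handles arbitrary $p$.

To our knowledge, no fully polynomial scheme that respects the budget is known for that problem, even a randomized one; see \cite{HL,HCP} and the recent account in \cite{DSS}. For matroids given by an independence oracle, none exists \cite{DKS2}. A solution would thus have to use more about graphs than the exchange property.

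\end{document}
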